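\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\m}{\mathrm{M}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\Chase}{\mathsf{CHASE}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Diffusion Language Models Can Be Shorter\\ than the Circuits They Simulate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion language model (DLM) that never changes a revealed token can sample from a circuit of depth $d$ in $d$ rounds. The construction of Jiang, Haghtalab and Chen spends one token on each of the $N$ vertices of the circuit. We show that fewer tokens suffice. For a circuit of width $w$, a DLM with an $\AC^0$ predictor and a randomized $\AC^0$ unmasking policy samples exactly the same distribution, in the same $d$ rounds, with length $O(N/\log(2N/w)+d)$. The policy can be made deterministic at the price of one token per random bit, or of inverse-polynomial error and $O(\log N)$ tokens per round. For deep circuits of fan-in two, both the rounds and the length fall by a further factor of $\log\log N$. We then prove that the logarithmic saving is the best possible for samplers with $\AC^0$ steps. A pointer-chasing problem that takes $T$ rounds and $O(w)$ generated tokens with remasking or revision takes $\Theta(wT/\log T)$ generated tokens without them, even when polynomially more rounds and constant error are allowed. This bound is unconditional and rests on a multi-switching lemma for products of permutations.
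\end{abstract}

\section{Introduction}

Diffusion language models (DLMs, \cite{austin,nie}) generate text by filling in many masked positions at once. In the standard model a token stays fixed once it is revealed. The sequence is therefore a write-once memory, and a model that uses chain of thought (CoT) pays for its intermediate results in sequence length.

Jiang, Haghtalab and Chen~\cite{jhc} studied this cost through circuit complexity. Their main theorem says that a layered circuit with depth $d$ and $N$ vertices can be simulated by a DLM in $d$ rounds with length $L=N$. They also showed that remasking or revision brings the length down to $O(w+\log d)$, where $w$ is the width. This leaves open how long a standard DLM has to be. One token per vertex is a natural guess, since every value is written once and never erased.

Our first result (Theorem~\ref{thm:main}) shows that the guess is too large. In the same $d$ rounds, and still without remasking or revision, length
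\[
O\!\left(\frac{N}{\log(2N/w)}+d\right)
\]
is enough. This is $o(N)$ whenever $w$ and $d$ are both $o(N)$. A binary token holds only one bit, but the round in which it is revealed can carry about $\log d$ more. Our construction keeps the intermediate values in the order of unmasking. For circuits of fan-in two we also reduce the number of rounds (Theorem~\ref{thm:fanin}). Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering
\begin{tabular}{lllll}
\hline
 & Policy & Error & Rounds & Length\\
\hline
\cite[Theorem 3.1]{jhc} & deterministic & $0$ & $d$ & $N$\\
Theorem~\ref{thm:main}(a) & randomized & $0$ & $d$ & $O(N/\log d)$\\
Theorem~\ref{thm:main}(b) & deterministic & $0$ & $d$ & $r+O(N/\log d)$\\
Theorem~\ref{thm:main}(c) & deterministic & $1/\mathrm{poly}(N)$ & $d$ & $O(N/\log d)$\\
Theorem~\ref{thm:fanin} (fan-in two) & randomized & $0$ & $O(d/\log\log N)$ & $O(N/(\log d\cdot\log\log N))$\\
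\hline
\end{tabular}
\caption{Simulating a circuit with $r$ random bits and $N=\Theta(wd)$ vertices, without remasking or revision. The table assumes $w\ge\log^2N$ and $N/w\ge(\log\log N)^2$.}
\label{tab}
\end{table}

The construction applies to every sampler whose steps are $\AC^0$ maps, including DLMs that remask or revise. Our second result (Theorem~\ref{thm:lower}) shows that it is optimal for this class up to a constant factor. We consider a pointer-chasing problem with $T$ steps and a $w$-bit state. Every standard $\AC^0$ DLM that solves it in $D$ rounds with $\ell$ generated tokens satisfies $\ell\log(2D)=\Omega(wT)$. Together, the two results determine the worst-case cost of giving up remasking and revision: the number of generated tokens grows by a factor of $\Theta(T/\log T)$ (Corollary~\ref{cor:tight}).

Two qualifications apply. Our predictors and policies use unbounded fan-in, as in Section~4 of~\cite{jhc}, whereas their simulation of a bounded fan-in circuit needs only bounded fan-in. Also, our lower bound measures a sampler by the total size of its states. We do not prove a matching lower bound in terms of the number of individual gates.

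\subsection{Related Work}

\paragraph{Expressivity of DLMs.}
Yang et al.~\cite{yang} simulate parallel machines by DLMs that store the history of the computation. Svete and Sabharwal~\cite{svete} relate DLMs to looped Transformers. After~\cite{jhc}, the closest work is that of Zhang et al.~\cite{zhang}. For a regular language outside $\AC^0$, they consider exact sampling of a uniform word together with its membership bit, under a deterministic policy. They prove tight round bounds. They also show that constant-round sampling without revision needs $n/\mathrm{polylog}(n)$ CoT tokens, and that $O(n/\log^i n)$ suffice for every fixed $i$. Their lower bound fixes the CoT string to obtain an $\AC^0$ circuit, and ours begins with a similar step. Arunachalam et al.~\cite{adks} prove a constant-round lower bound for approximately sampling block parities with sublinear CoT. In comparison, our upper bound covers all layered circuits, and our lower bound is tight up to a constant factor for a growing number of rounds.

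\paragraph{Write-Once Memory.}
Rivest and Shamir~\cite{rs} showed that a $w$-bit value can be written $T$ times in about $wT/\log T$ write-once bits. Computation with such memory is studied in~\cite{inr}. The logarithmic saving, and the idea of changing a value by writing to two unused cells, come from~\cite{rs}. Their linear code is decoded by long parities, which $\AC^0$ cannot compute, so we use a variant that marks the newest cells. To recycle random bits we use the generator of Nisan and Zuckerman~\cite{nz} with the extractor of Cheng and Li~\cite{cl}. Evaluating $\log\log N$ layers by table lookup is standard~\cite{csv,couteau}.

\paragraph{Switching Lemmas.}
Lower bounds for products of permutations and small-distance connectivity were proved in~\cite{ajtai,bpu,bip,rossman}. We restrict layered permutation graphs and pass to an independent set of terms, in the spirit of Beame, Impagliazzo and Pitassi~\cite{bip}. We also borrow the form of H{\aa}stad's multi-switching lemma~\cite{hastad} and Razborov's method of counting descriptions~\cite{razborov}. What we add is a failure probability of $k^{-t}$ at the cost of $O(t)$ exposed edges, for permutations of $k$ points. This linear dependence is what makes our bound tight.

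\section{Preliminaries}

\paragraph{Notations.}
Logarithms are in base two, and $[n]=\{1,\dots,n\}$. The vocabulary is $\{0,1\}$ and the mask token is $\m$. Distances between distributions are in total variation. For $1\le w\le N$ we put
\[
\lambda(N,w)=\frac{N}{\log(2N/w)}.
\]
Since $\log(2y)\le2\sqrt y$ for $y\ge1$, we have
\begin{equation}\label{eq:lambda}
w\le\sqrt{Nw}\le2\lambda(N,w).
\end{equation}

\subsection{Diffusion Language Model}

We use the model of~\cite{jhc}. A DLM has a length $L$, a number of rounds $D$, a predictor $p$ and an unmasking policy $\gF$. On a prompt $q\in\{0,1\}^n$ it starts from $x=q\m^{L-n}$. In each of the first $D-1$ rounds the policy selects a set $\gF(x)$ of masked positions. Each selected position $i$ independently receives a token drawn from $p^i(\cdot\mid x)$. In round $D$ all remaining masks are filled in the same way. The output is the last $m$ tokens. We call $\ell=L-n$, the number of CoT and output tokens, the \emph{footprint}.

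With \emph{remasking}, a second policy $\gG$ may reset tokens to $\m$ between rounds. With \emph{revision}, $\gF$ may select revealed positions in any round, and these are overwritten. A DLM has neither ability unless we say so.

\subsection{Boolean Circuits}

Circuits consist of $\mathsf{NOT}$ gates and of $\mathsf{AND}$ and $\mathsf{OR}$ gates of unbounded fan-in. The class $\AC^0$ requires constant depth and polynomial size. It contains constant-depth, constant-precision Transformers~\cite{li}.

\paragraph{Circuit Model for DLM.}
The predictor and the policies are circuits that read $x$ in an encoding with two bits per token. The predictor has separate random bits for each position. A policy is \emph{randomized} if its circuit reads fresh random bits in each round, and \emph{deterministic} otherwise. In~\cite{jhc} the policy $\gG$ is randomized in this sense, while the theorems use a deterministic $\gF$. We treat both kinds of $\gF$. The depth and size of a DLM are the largest depth and the total size of these circuits.

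\paragraph{Targets.}
As in~\cite{jhc}, a \emph{layered circuit} has edges only between consecutive layers. The first layer holds the $n$ inputs and the last holds the $m$ outputs. The $r$ random bits are vertices in layers other than the first. The depth $d\ge2$ is the number of layers, and the width $w$ is the size of the largest one. It is convenient to allow more general steps.

\begin{definition}
A \emph{parallel sampler} with $T$ steps computes, on a prompt $q$, the states
\[
\psi_t=C_t(q,\psi_{t-1},R_t),\qquad t=1,\dots,T,
\]
and outputs $\psi_T$. Here $\psi_0$ is empty, the other states are nonempty bit strings of fixed lengths, and the $R_t$ are independent uniform strings of total length $r$. The $C_t$ are constant-depth circuits of total size $S$. The sampler has \emph{width} $w$ and \emph{volume} $N$ if each state has at most $w$ bits and all states together have at most $N$ bits. Since $wT$ is always such a bound, we only use parameters with $w\le N=O(wT)$.
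\end{definition}

A layered circuit with depth $d$, width $w$ and $N$ vertices is a parallel sampler with $T=d-1$ steps, width $w$ and volume $N$. Its state $\psi_t$ lists the values in layer $t+1$.

\section{DLMs are Compact Samplers}

This section shortens the simulation of circuits by DLMs. We first keep the number of rounds at $d$, and then reduce it for fan-in two.

\subsection{DLM with Chain of Thought}

\begin{theorem}\label{thm:main}
Let $C$ be a layered circuit with depth $d$, width $w$, $N$ vertices and $r$ random bits, and let $\lambda=\lambda(N,w)$. There are DLMs with $d$ rounds, constant depth and size $\mathrm{poly}(N)$ that sample the output of $C$ on every prompt as follows:
\begin{itemize}
\item[(a)] exactly, with a randomized policy and $L=O(\lambda+d)$;
\item[(b)] exactly, with a deterministic policy and $L=r+O(\lambda+d)$;
\item[(c)] within distance $N^{-\alpha}$ for any given constant $\alpha>0$, with a deterministic policy and $L=O(\lambda+d\log N)$.
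\end{itemize}
The same holds for every parallel sampler with $T=d-1$ steps, width $w$ and volume $N$, with size $\mathrm{poly}(S,N)$ and with the footprint in place of $L$. In (c) we then assume that each step uses at most $w$ random bits.
\end{theorem}

The proof uses a small storage device whose contents depend only on which positions are masked.

\begin{definition}
A \emph{$b$-bit register} consists of two arrays of $2^b$ cells, each array indexed by $\{0,1\}^b$. A cell is a pair of positions. It is \emph{free} if both are masked, and \emph{fresh} if only the first is revealed. The register \emph{holds} $v\in\{0,1\}^b$ if each array has exactly one fresh cell and the XOR of their indices is $v$.

To \emph{write} $v$, take the lexicographically first $z$ such that cell $z$ of the first array and cell $z\oplus v$ of the second are free, and unmask the first position of both. In every round, whether or not a write occurs, the second position of each fresh cell is unmasked.
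\end{definition}

\begin{lemma}\label{lem:register}
A $b$-bit register occupies $2^{b+2}$ positions and supports any $2^{b-1}$ writes made in distinct rounds. A value written in one round is held at the start of the next. Reading it and selecting the positions to unmask take constant depth and size $2^{O(b)}$.
\end{lemma}

\begin{proof}
A write uses one cell of each array. Before any of the first $2^{b-1}$ writes, the used cells exclude at most $2(2^{b-1}-1)<2^b$ indices $z$, so an admissible index exists. The cells that are fresh at the start of a round are exactly those written in the preceding round.

Bit $i$ of the held value is the $\mathsf{OR}$, over pairs $(z,z')$ that differ in bit $i$, of the condition that cell $z$ of the first array and cell $z'$ of the second are fresh. For writing, consider for each pair $(z,v')$ the condition that $v=v'$, that $z$ is admissible for $v'$, and that no earlier index is. It has constant depth and size $2^{O(b)}$. A cell is selected if one of the conditions naming it holds.
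\end{proof}

For part (c) we need the following case of~\cite[Theorem 1.4]{cl}.

\begin{theorem}[Cheng and Li]\label{thm:ext}
For every constant $\alpha'>0$ and all large multiples $\nu$ of $4$, there is an $\AC^0$ map $\Ext:\{0,1\}^\nu\times\{0,1\}^{O(\log\nu)}\to\{0,1\}^{\nu/4}$ with the following property. If $X$ has min-entropy at least $\nu/2$ and $Y$ is uniform and independent of $X$, then $\Ext(X,Y)$ is within $\nu^{-\alpha'}$ of uniform.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to treat parallel samplers. For a layered circuit, the prompt adds only $n\le w\le2\lambda$ positions by~\eqref{eq:lambda}.

\step{Notations.}
Let $b=\lfloor\log(2N/w)\rfloor$. Then $b\ge1$, $2^{b-1}\le N/w$ and $N/b\le2\lambda$. Cut every state into $b$-bit words, padding its last word with zeros. This gives at most $N/b+T$ words in total. Deal them in order, cyclically, to
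\[
H=\left\lceil\frac{N/b+T}{2^{b-1}}\right\rceil
\]
registers. Each register receives at most $2^{b-1}$ words. Since $H\ge w/b$ and $H$ is an integer, the words of a single state go to distinct registers. The assignment is fixed in advance and is wired into the circuits. The registers occupy
\[
2^{b+2}H\le8(N/b+T)+2^{b+2}\le16\lambda+8T+8N/w=O(\lambda+T)
\]
positions. After the prompt we place the registers, a clock of $T$ positions, and the $m\le w$ output positions. The footprint is $O(\lambda+T)$.

\step{The generation process.}
We begin with (a). In round $t\le T$, the model reveals the $t$-th clock position and writes the words of $\psi_t$ to their registers. In round $T+1$ it copies $\psi_T$ to the output and fills all other masks with $0$.

\step{Construction of $\gF$.}
The index $t$ of the current round is the first masked position of the clock. By Lemma~\ref{lem:register}, the words of $\psi_{t-1}$ are held in known registers. The policy reads them, draws $R_t$, and evaluates $\psi_t=C_t(q,\psi_{t-1},R_t)$. It then selects the $t$-th clock position, the positions that write $\psi_t$, and the second position of every fresh cell.

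A single circuit serves all rounds: it computes the $T$ possible selections in parallel and keeps the one indicated by the clock. Its depth exceeds that of the steps by a constant. Its size is $\mathrm{poly}(S,N)$, because $2^b\le2N$ and $T\le N$.

\step{Construction of $p$.}
The predictor returns $0$ at register and clock positions. At the $i$-th output position it returns the $i$-th bit of $\psi_T$, read from the registers. It is deterministic, so independence across positions holds trivially. By induction on $t$, the stored states have the same joint distribution as the states of the sampler. This proves (a).

\step{A deterministic policy.}
For (b), add $r$ positions at which the predictor returns independent fair bits, and reveal them in round $1$. They serve as $R_1,\dots,R_T$. The clock still advances once per round. For $t<T$, the policy writes $\psi_t$ in round $t+1$, reading $R_t$ from the sequence. In round $T+1$, the predictor at each output position computes its own bit of $C_T(q,\psi_{T-1},R_T)$, which is a deterministic function of the sequence. This proves (b). Note that in this construction every step may read all the random positions.

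\step{Recycling the random bits.}
For (c), we may assume that $N$ is large, as otherwise (b) applies. Let $\nu=8\lceil\sqrt{Nw}\rceil$, which is $O(\lambda)$ by~\eqref{eq:lambda}, and let $\eta=N^{-\alpha-2}$. Since $\nu\ge\sqrt N$, Theorem~\ref{thm:ext} gives an extractor with error at most $\eta$ and at least $w$ output bits. Draw a uniform $X\in\{0,1\}^\nu$ and independent uniform seeds $Y_1,\dots,Y_T$. Replace $R_t$ by a prefix of $\Ext(X,Y_t)$, and write $\tilde\psi_t$ for the resulting states. Only $O(\lambda+T\log N)$ random bits remain, so the construction for (b) has the required footprint.

To bound the error, fix the prompt. The values of $\tilde\psi_{t-1}$ that have probability below $\eta2^{-w}$ have total mass at most $\eta$. Given any other value, $X$ has min-entropy at least $\nu-w-\log(1/\eta)\ge\nu/2$. The seed $Y_t$ is independent of $(X,\tilde\psi_{t-1})$. Hence $(\tilde\psi_{t-1},\Ext(X,Y_t))$ is within $2\eta$ of $\tilde\psi_{t-1}$ paired with an independent uniform string. The distance between the laws of $\tilde\psi_t$ and $\psi_t$ therefore grows by at most $2\eta$ per step. It ends at most $2T\eta\le N^{-\alpha}$.
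\end{proof}

When $r=0$, the construction can also be run with a confidence rule as its policy. Let the predictor return its intended token at the positions to be unmasked and a fair bit at all other masked positions. Unmasking exactly where the predictor is certain then reproduces the same process.

\subsection{DLM with Chain of Thought and Fewer Rounds}

If the gates have fan-in two, most layers need not be stored at all.

\begin{theorem}\label{thm:fanin}
Let $C$ be a layered circuit of fan-in at most two, with depth $d$, width $w$ and $N\ge4$ vertices. Suppose that $N/w\ge(\log\log N)^2$. A DLM of constant depth and size $\mathrm{poly}(N)$, with a randomized policy, samples the output of $C$ exactly with
\[
D=O\!\left(\frac{d}{\log\log N}\right)
\qquad\text{and}\qquad
L=O\!\left(\frac{\lambda(N,w)+d}{\log\log N}\right).
\]
With $r$ more positions, the policy can be deterministic.
\end{theorem}

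\begin{proof}
Let $h=\lfloor\log\log N\rfloor$. Split layers $2,\dots,d$ into residue classes modulo $h$. Keep the class with the fewest vertices, together with the last layer. Since $d\ge N/w\ge h^2$, we keep $T=\Theta(d/h)$ layers, with at most $N/h+w\le2N/h$ vertices.

A vertex in a kept layer depends on at most $2^h\le\log N$ bits, taken from the previous kept layer (or the input) and from the random vertices after it. It is thus a DNF of size $\mathrm{poly}(N)$ in those bits. The kept layers form a parallel sampler with $T$ steps, width $w$ and volume $2N/h$. As $h\le\sqrt{N/w}$, we have $\lambda(2N/h,w)\le4\lambda(N,w)/h$. Apply Theorem~\ref{thm:main}(a) or (b), and use~\eqref{eq:lambda} for the prompt.
\end{proof}

\subsection{Removing Remasking and Revision}

Theorem~\ref{thm:main} also turns DLMs that edit their tokens into DLMs that do not.

\begin{corollary}\label{cor:remove}
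Consider a constant-depth DLM with remasking or revision that has footprint $\ell$, runs for $D$ rounds and leaves its prompt unchanged. It can be simulated exactly by a constant-depth DLM with neither, using $D+1$ rounds, footprint $O(\ell D/\log(2D)+D)$ and polynomially larger size. The new policy is randomized, and is deterministic if the original model uses no randomness.
\end{corollary}

\begin{proof}
Let $\psi_t$ be the encoding of the $\ell$ generated positions after round $t<D$, and let $\psi_D$ be the output. This is a parallel sampler with $D$ steps, width $2\ell$ and volume $2\ell D$. Apply Theorem~\ref{thm:main}(a), or (b) with $r=0$.
\end{proof}

\section{DLMs Cannot Be More Compact without Remasking or Revision}

We now show that the sampler bound in Theorem~\ref{thm:main}, and with it Corollary~\ref{cor:remove}, is optimal. Parity cannot serve as the hard problem. An $\AC^0$ circuit computes the parity of polylogarithmically many bits, so bounds based on parity lose more than the factor at stake. We use pointer chasing instead.

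\begin{definition}
Let $k\ge2$ be a power of two and let $1\le J,T\le k$. An instance of $\Chase_{k,J,T}$ is a sequence $\pi=(\pi_1,\dots,\pi_T)$ of permutations of $[k]$. The prompt lists all values $\pi_i(u)$ in binary. The answer lists the images of the \emph{roots} $1,\dots,J$ under $\pi_T\circ\dots\circ\pi_1$. We write $w=J\log k$ for its length.
\end{definition}

\subsection{Upper Bound}

\begin{theorem}\label{thm:chase}
The problem $\Chase_{k,J,T}$ is solved without error by deterministic DLMs of constant depth and size $k^{O(1)}$. With remasking or with revision, $T$ rounds and footprint $O(w)$ suffice. With neither, $T+1$ rounds and footprint $O(wT/\log(2T))$ suffice.
\end{theorem}

\begin{proof}
Let $\psi_t$ list the images of the roots under $\pi_t\circ\dots\circ\pi_1$. A step consists of $J$ table lookups in the prompt. This is a deterministic parallel sampler with width $w$ and volume $wT$. Theorem~\ref{thm:main}(b) gives the last claim, since $\log(2T)=O(w)$.

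The first claim uses the constructions of~\cite[Section 3.2]{jhc}. With revision, store $t$ in binary followed by $\psi_t$, and overwrite both in each round. With remasking, use two such blocks alternately and remask the one with the older counter. Choose the first block so that $\psi_T$ is written at the end of the sequence.
\end{proof}

\subsection{Lower Bound}

A DLM with footprint $\ell$ and $D$ rounds has at most $(2D)^\ell$ possible histories. An $\AC^0$ circuit can check whether a prompt leads to a given history. We will simplify all these circuits by one random restriction and find that they depend on too few entries of the permutations. This calls for a switching lemma with a very small failure probability.

\paragraph{Threads and terms.}
We view an instance as a directed graph on layers $V_0,\dots,V_T$ of $k$ vertices each, with an edge from $u\in V_{i-1}$ to $\pi_i(u)\in V_i$. We identify $\pi$ with its edge set. It consists of $k$ disjoint paths, called \emph{threads}. In this view $k$ need not be a power of two.

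Two distinct edges \emph{conflict} if they have the same tail or the same head. A \emph{term} is a set of edges without conflicts, so its connected components are directed paths. A \emph{$\rho$-DNF} is an ordered list of terms with at most $\rho$ edges each. It is true on $\pi$ if one of its terms is contained in $\pi$.

\paragraph{Restrictions.}
To draw a \emph{random restriction of size $k'$}, take a uniform instance $\pi'$ and a uniform set $U$ of $k'$ of its threads. Let $\Gamma$ be the edge set of the other threads. The vertices on threads in $U$ are \emph{live}, and so is every possible edge between two live vertices. An edge that does not conflict with $\Gamma$ is either in $\Gamma$ or live. The instances containing $\Gamma$ correspond to the instances of size $k'$ on the live vertices. Given $\Gamma$, the instance $\pi'$ is uniform among them.

\paragraph{Probing.}
Let $f$ be a $\rho$-DNF, let $\pi\supseteq\Gamma$ be an instance, and let $K\supseteq\Gamma$ be a set of edges. Repeat the following.
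\begin{itemize}
\item If some term of $f$ is contained in $K$, answer $1$.
\item Otherwise, if every term of $f$ has an edge conflicting with an edge of $K$, answer $0$.
\item Otherwise, take the first term with no such edge and \emph{probe} it: add to $K$ all edges of $\pi$ that are incident to its live vertices.
\end{itemize}
A probe reads at most $4\rho$ edges of $\pi$, all of them live. If $K\subseteq\pi$ at the start, then any answer equals $f(\pi)$.

\begin{lemma}[Multi-switching lemma]\label{lem:switch}
For positive integers $\rho$ and $c$, put $s=8\rho^2(2c+4)$ and $k'=\lfloor k^{1/(6\rho+4)}\rfloor$. Let $k$ be large enough, let $T\le k'$, and let $t$ be an integer with $1\le t\le(k')^{1/3}$. Let $\Phi$ be a family of at most $k^c$ $\rho$-DNFs. With probability at least $1-k^{-t}$, a random restriction $\Gamma$ of size $k'$ has the following property.

For every instance $\pi\supseteq\Gamma$ there is a set $\beta\subseteq\pi\setminus\Gamma$ of at most $4\rho st$ edges such that, for every $f\in\Phi$, the procedure started at $K=\Gamma\cup\beta$ answers after at most $s$ probes.
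\end{lemma}

\begin{proof}
Call $\Gamma$ \emph{bad} if the property fails, and put $\mu=(2c+4)t$. We show that for a bad $\Gamma$ there is a fair chance that $\mu$ threads of $U$ have a short description given $\pi'$. This is unlikely, because $U$ is a small random set of threads.

\step{A long sequence of probes.}
Fix a bad $\Gamma$ and an instance $\pi$ witnessing the failure. Start with $K=\Gamma$. Choose $f\in\Phi$ on which the procedure does not answer after $s$ probes, make those $s$ probes, and keep the enlarged $K$. We can do this $t$ times, since $K\subseteq\pi$ and $|K\setminus\Gamma|\le4\rho st$ throughout. The result is a sequence of $st=8\rho^2\mu$ probes that involves at most $t$ DNFs.

For the $a$-th probe, let $f_a$ be the DNF, $P_a$ the probed term, and $K_a$ the set $K$ just before the probe. Then $P_a$ does not conflict with $K_a$, and
\begin{equation}\label{eq:open}
\text{no term of $f_a$ is contained in $K_a$.}
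\end{equation}
Call the edges of $P_a\setminus K_a$ \emph{new}. There is at least one, and they are all live.

A vertex $y$ is an endpoint of a new edge for at most one index $a$. Indeed, after that probe all edges of $\pi$ at $y$ are in $K$. A later probed term does not conflict with them, so its edges at $y$ are not new.

\step{Selecting isolated terms.}
Call a component of $P_a$ \emph{active} if it contains a new edge. All edges of an active component are live, because an edge of $\Gamma$ cannot touch a live vertex. Let $Z_a$ be the set of vertices of the active components of $P_a$.

Each vertex $x$ belongs to at most $2\rho-1$ of the sets $Z_a$. To see this, suppose that $x\in Z_a$, and walk along $P_a$ from $x$ to a nearest endpoint $y$ of a new edge. The walk uses at most $\rho-1$ edges, all in $K_a\subseteq\pi$. So $y$ lies on the thread of $\pi$ through $x$, within distance $\rho-1$ of $x$. There are at most $2\rho-1$ such vertices, and each determines $a$.

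Draw an arc from $a$ to $a'\ne a$ if $P_a$ has a vertex in $Z_{a'}$. Every out-degree is at most $2\rho(2\rho-1)$, so the underlying undirected graph has average degree at most $8\rho^2-1$. By Tur\'an's theorem it has an independent set $A$ of size $\mu$. Put
\[
E=\bigcup_{a\in A}P_a\setminus\Gamma,\qquad\text{so that}\qquad|E|\le\rho\mu.
\]
For $a\in A$, an active component of $P_a$ shares no vertex with the other selected terms. It is therefore a whole component of $E$, and we call it an active component of $E$. All remaining edges of $E$ belong to $\pi$. Hence $E$ is a term consisting of live edges.

\step{Separating the active components.}
The objects above can be chosen as functions of $\Gamma$ alone. Given $\Gamma$, the instance $\pi'$ is a uniform completion, so it contains $E$ with probability at least $(k')^{-\rho\mu}$. Condition on this event. The $T$ permutations remain independent.

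Consider two active components $Q\neq Q'$ of $E$. If they have vertices in a common layer, they lie on different threads of $\pi'$. Otherwise, say that $Q$ ends before the layer $V_i$ containing the first vertex $z$ of $Q'$. The vertex at which the thread through $Q$ meets $V_{i-1}$ is determined by the first $i-1$ permutations. Since $z$ has no incoming edge in $E$, its predecessor is uniform among at least $k'-|E|$ vertices, independently of those permutations. So $Q$ and $Q'$ share a thread with probability at most $1/(k'-|E|)$.

There are at most $|E|^2=O((k')^{2/3})$ pairs. A union bound shows that, for large $k$ and every bad $\Gamma$,
\begin{equation}\label{eq:sep}
\Pr\big[E\subseteq\pi',\text{ and no thread of $\pi'$ contains two active components of $E$}\ \big|\ \Gamma\big]\ge\tfrac12(k')^{-\rho\mu}.
\end{equation}

\step{Describing many live threads.}
Suppose that $\Gamma$ is bad and that the event in~\eqref{eq:sep} occurs. Then $P_a\subseteq\pi'$ for all $a\in A$. We build a set $W\subseteq U$ of $\mu$ threads of $\pi'$, one at a time, starting from the empty set.

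Each thread contains new edges of at most one selected term. So while $|W|<\mu$, some $a\in A$ has no new edge on a thread of $W$. Let $B$ be the set of edges of $P_a$ on threads of $W$. Then $B\subseteq K_a$. Let $P$ be the first term of $f_a$ that is contained in $\pi'$ and whose edges on threads of $W$ all belong to $B$. Such a term exists, since $P_a$ qualifies. By~\eqref{eq:open}, $P$ has an edge $e\notin K_a$. Since $e\notin\Gamma$, its thread is in $U$. Since $e\notin B$, its thread is not in $W$. Add this thread to $W$.

Given $\pi'$ and the current $W$, the added thread is determined by $f_a$, the set $B$, and the place of $e$ in $P$. We name the at most $t$ relevant DNFs in advance, in at most $k^{ct}$ ways. Each extension of $W$ then has at most $t$ choices for $f_a$, at most $(T\mu)^\rho$ for $B$, and at most $\rho$ for $e$. For large $k$, each of $T$, $\mu$ and $t\rho$ is at most $k'$. The final set $W$ thus belongs to a list of at most
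\[
k^{ct}(k')^{(2\rho+1)\mu}
\]
sets of $\mu$ threads, and this list depends only on $\pi'$ and $\Phi$.

\step{Counting.}
Given $\pi'$, a fixed set of $\mu$ threads is contained in $U$ with probability at most $(k'/k)^\mu$. Combining this with~\eqref{eq:sep},
\[
\Pr[\Gamma\text{ is bad}]\le2k^{ct}\left(\frac{(k')^{3\rho+2}}{k}\right)^{\mu}\le2k^{ct-\mu/2}=2k^{-2t}\le k^{-t}.\qedhere
\]
\end{proof}

We now apply the lemma to DLMs. The policy below may be randomized, and the circuits may change from round to round.

\begin{theorem}\label{thm:lower}
For every positive integer $c$ there is $\gamma>0$ such that the following holds for all large powers of two $k$ and all $J,T$ with $JT\le k^\gamma$. Suppose that a DLM without remasking or revision has depth at most $c$, size at most $k^c$, footprint $\ell$ and $D\le k^c$ rounds. If it solves a uniformly random instance of $\Chase_{k,J,T}$ with probability at least $2/3$, then
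\[
\ell\log(2D)\ge\gamma\,wT.
\]
\end{theorem}

\begin{proof}
By averaging, fix all random bits of the DLM so that it is correct on at least $2/3$ of the instances. Suppose that $\ell\log(2D)<\gamma wT$, and put
\[
t_0=J+\left\lceil\frac{\ell\log(2D)}{\log k}\right\rceil.
\]
The footprint includes the output, so $\ell\ge w$ and hence $\gamma T>1$. It follows that
\begin{equation}\label{eq:t0}
t_0\le2J+\gamma JT\le3\gamma JT.
\end{equation}
All constants below depend only on $c$. We choose $\gamma$ last.

\step{From histories to circuits.}
The \emph{history} of a run records, for each generated position, its token and the round in which it is revealed. The history determines the output, and there are at most $(2D)^\ell\le k^{t_0}$ histories.

A history also determines the generated part of the sequence at the start of every round. An instance has a given history if and only if, in every round, the policy and predictor make the prescribed changes when given the prompt and that generated part. All rounds can be checked in parallel, by a circuit of depth $c+O(1)$ and size $k^{O(c)}$. Push the negations to the inputs, and pad the circuit so that each gate reads only the level below it. We obtain a monotone circuit of some constant depth $h$ whose leaves are literals of the prompt or constants.

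Call a function on instances \emph{$\rho$-simple} if both it and its negation are $\rho$-DNFs. Constants and literals of the prompt are $1$-simple.

\step{The invariant.}
A \emph{piece} is a pair $(\beta,C)$, where $\beta$ is a set of edges and $C$ is a leveled monotone circuit whose leaves are functions on instances. It \emph{accepts} $\pi$ if $\beta\subseteq\pi$ and $C(\pi)=1$. We apply $h$ successive random restrictions, keeping the roots live. After $i$ of them, we regard the surviving instances as instances of size $k_i$, where $k_0=k$. We maintain at most $k_i^{t_i}$ pieces with the following properties.
\begin{enumerate}
\item In each piece, $|\beta|\le t_i$, and $C$ has depth $h-i$, at most $k_i^{c_i}$ gates, and $\rho_i$-simple leaves.
\item Every surviving instance is accepted by some piece.
\item All surviving instances accepted by one piece have the same history.
\end{enumerate}
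Here $c_i$, $\rho_i$ and $t_i/t_0$ are positive integer constants. For $i=0$ we take one piece for each history, with $\beta=\varnothing$ and $\rho_0=1$.

\step{Removing one level.}
Consider a piece $(\beta,C)$ after $i<h$ restrictions, and a bottom gate $g$ of $C$. If $g$ is an $\mathsf{OR}$, then $g$ is a $\rho_i$-DNF. If it is an $\mathsf{AND}$, then its negation is. Call this DNF $f_g$. For each piece, apply Lemma~\ref{lem:switch} to the family of its DNFs $f_g$, with parameters $\rho_i$, $c_i$ and $t=3t_i$. Let $s$ and $k_{i+1}=k'$ be as in the lemma.

Draw one restriction $\Gamma$ for all pieces, conditioned on the $J$ roots being live. This event has probability $\binom{k_{i+1}}{J}/\binom{k_i}{J}\ge k_i^{-J}$. Since $J\le t_i$, the probability that the conclusion of the lemma fails for some piece is at most
\[
k_i^{t_i}\cdot k_i^{J}\cdot k_i^{-3t_i}\le1/k_i.
\]

Suppose that it holds for all pieces. Discard the pieces whose $\beta$ conflicts with $\Gamma$. For each remaining piece, and each set $\beta'$ of at most $12\rho_ist_i$ live edges, form a new piece
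\[
\big((\beta\setminus\Gamma)\cup\beta',\ C'\big).
\]
The circuit $C'$ is obtained from $C$ by replacing each bottom gate $g$ with a leaf $\tilde g$. To evaluate $\tilde g$ on an instance, run the probing procedure for $f_g$ from $\Gamma\cup\beta'$, making at most $s$ probes. If it answers, return the corresponding value of $g$. Otherwise return $0$. The result is determined by the at most $4\rho_is$ live edges that were read, so $\tilde g$ is $4\rho_is$-simple.

On instances containing $\beta'$ we have $\tilde g\le g$. By monotonicity, an instance accepted by the new piece is accepted by the old one, which gives property 3. Conversely, if the old piece accepts a surviving instance $\pi$, then the lemma supplies a set $\beta'\subseteq\pi$ for which $\tilde g(\pi)=g(\pi)$ at every bottom gate. This gives property 2.

There are $Tk_{i+1}^2\le k_{i+1}^3$ live edges, and $k_i\le k_{i+1}^{O(1)}$. So the number of new pieces is $k_{i+1}^{O(t_i)}$. Property 1 and the bound on the number of pieces follow for suitable constants $c_{i+1}$, $\rho_{i+1}$ and $t_{i+1}/t_0$.

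It remains to check the hypotheses on the parameters. We have $k_h\ge k^\kappa$ for a constant $\kappa>0$ that does not depend on $\gamma$. Take $\gamma\le\kappa/4$. By~\eqref{eq:t0}, each of $J$, $T$ and $3t_i$ is $O(k^\gamma)$, and hence at most $k_h^{1/3}$ for large $k$. This justifies every step above.

\step{Short certificates.}
With probability $1-o(1)$, all $h$ stages succeed. Each circuit is then a single $\rho_h$-simple leaf. For a surviving instance $\pi$, take a piece $(\beta,C)$ accepting it and a term of $C$ contained in $\pi$. The union of $\beta$ and this term is a \emph{certificate} for $\pi$: the DLM has the same output on all surviving instances that contain it. The certificate has at most $\tau=t_h+\rho_h$ edges. Since $\tau=O(t_0)$, by~\eqref{eq:t0} we can choose $\gamma$ so small that $\tau\le JT/5$.

\step{Exchanging two edges.}
Draw all $h$ restrictions, continuing even if a stage fails, and then draw a uniform surviving instance $\pi$. Our conditioning only concerns the starting vertices of the live threads, so $\pi$ is a uniform instance overall.

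Choose $j\in[J]$ and $i\in[T]$ uniformly. Let $x\in V_{i-1}$ be the vertex on the thread of root $j$, and let $y$ be uniform among the other live vertices of $V_{i-1}$. Let $\pi^*$ be obtained from $\pi$ by exchanging the successors of $x$ and $y$. The exchange does not change $x$. For fixed restrictions and fixed $i,j$, the map $(\pi,y)\mapsto(\pi^*,y)$ is therefore an involution, so $\pi^*$ is also uniform. The DLM is correct on both instances with probability at least $1/3$. Their answers differ at root $j$, so its outputs differ with probability at least $1/3$.

On the other hand, suppose that all stages succeed. The $JT$ choices of $(j,i)$ give distinct edges leaving $x$, so the certificate for $\pi$ contains that edge with probability at most $\tau/(JT)\le1/5$. It contains the edge leaving $y$ with probability at most $\tau/(k_h-1)=o(1)$. If it contains neither, then it is contained in $\pi^*$ and the two outputs agree. So the outputs differ with probability at most $1/5+o(1)$, a contradiction.
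\end{proof}

Theorems~\ref{thm:chase} and~\ref{thm:lower} give matching bounds.

\begin{corollary}\label{cor:tight}
Fix a large enough constant $c$, and let $\gamma$ be as in Theorem~\ref{thm:lower}. Let $k$ be large, $T\ge2$ and $JT\le k^\gamma$. Consider DLMs with depth at most $c$, size at most $k^c$ and at most $T^c$ rounds that solve every instance of $\Chase_{k,J,T}$ with probability at least $2/3$. The least footprint is $\Theta(w)$ if remasking or revision is allowed, and $\Theta(wT/\log T)$ if neither is allowed.
\end{corollary}

The problem $\Chase_{k,J,T}$ has a parallel sampler of width $w$ and volume $N=wT$. The corollary thus shows that the term $\lambda(N,w)$ in Theorem~\ref{thm:main} cannot be lowered by more than a constant factor for parallel samplers. This remains so with a randomized policy, constant error and polynomially more rounds.

\section{Conclusion}

A DLM that never edits a token can simulate a layered circuit with fewer tokens than the circuit has vertices, at no cost in rounds. For samplers with $\AC^0$ steps, the order of unmasking saves a factor of $\log T$ over $T$ steps, and no simulation saves asymptotically more in general. Remasking and revision save the remaining factor of $T/\log T$.

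We leave open whether the $r$ extra tokens in Theorem~\ref{thm:main}(b) are needed for exact sampling with a deterministic policy. We also do not know whether Theorem~\ref{thm:fanin} is optimal in terms of the number of gates, or whether Theorem~\ref{thm:lower} extends to predictors with majority gates.

\begin{thebibliography}{99}

\bibitem{ajtai} M.~Ajtai. First-order definability on finite structures. \emph{Annals of Pure and Applied Logic}, 45, 1989.

\bibitem{adks} S.~Arunachalam, A.~Dutt, H.~Krovi and R.~Sengupta. Separating quantum circuits from classical LLMs. arXiv:2608.03962, 2026.

\bibitem{austin} J.~Austin, D.~D. Johnson, J.~Ho, D.~Tarlow and R.~van~den Berg. Structured denoising diffusion models in discrete state-spaces. In \emph{NeurIPS}, 2021.

\bibitem{bip} P.~Beame, R.~Impagliazzo and T.~Pitassi. Improved depth lower bounds for small distance connectivity. \emph{Computational Complexity}, 7, 1998.

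\bibitem{bpu} S.~Bellantoni, T.~Pitassi and A.~Urquhart. Approximation and small-depth Frege proofs. \emph{SIAM Journal on Computing}, 21, 1992.

\bibitem{csv} A.~K. Chandra, L.~Stockmeyer and U.~Vishkin. Constant depth reducibility. \emph{SIAM Journal on Computing}, 13, 1984.

\bibitem{cl} K.~Cheng and X.~Li. Randomness extraction in $\AC^0$ and with small locality. In \emph{APPROX/RANDOM}, 2018. Theorem numbers refer to arXiv:1602.01530.

\bibitem{couteau} G.~Couteau. A note on the communication complexity of multiparty computation in the correlated randomness model. In \emph{EUROCRYPT}, 2019.

\bibitem{hastad} J.~H{\aa}stad. On the correlation of parity and small-depth circuits. \emph{SIAM Journal on Computing}, 43, 2014.

\bibitem{inr} S.~Irani, M.~Naor and R.~Rubinfeld. On the time and space complexity of computation using write-once memory. Technical Report UCB/CSD-88-434, 1988.

\bibitem{jhc} H.~Jiang, N.~Haghtalab and L.~Chen. Diffusion language models are provably optimal parallel samplers. arXiv:2512.25014, 2025.

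\bibitem{li} Z.~Li, H.~Liu, D.~Zhou and T.~Ma. Chain of thought empowers transformers to solve inherently serial problems. In \emph{ICLR}, 2024.

\bibitem{nie} S.~Nie et al. Large language diffusion models. arXiv:2502.09992, 2025.

\bibitem{nz} N.~Nisan and D.~Zuckerman. Randomness is linear in space. \emph{Journal of Computer and System Sciences}, 52, 1996.

\bibitem{razborov} A.~A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. In \emph{Feasible Mathematics II}, 1995.

\bibitem{rs} R.~L. Rivest and A.~Shamir. How to reuse a ``write-once'' memory. \emph{Information and Control}, 55, 1982.

\bibitem{rossman} B.~Rossman. Formulas vs.\ circuits for small distance connectivity. In \emph{STOC}, 2014.

\bibitem{svete} A.~Svete and A.~Sabharwal. On the reasoning abilities of masked diffusion language models. arXiv:2510.13117, 2025.

\bibitem{yang} C.~Yang, C.~Zhou, D.~Wipf and Z.~Li. On powerful ways to generate: Autoregression, diffusion, and beyond. arXiv:2510.06190, 2025.

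\bibitem{zhang} J.~Zhang, C.~Liang, H.~Jiang, B.~Yuan and J.~Zhang. Revision provably reduces sequential computation in diffusion language models. arXiv:2612.19053, 2026.

\end{thebibliography}

\end{document}
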